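# Duality Equation with Two-sided Lower Bounds and Efficiency Conditions in a Vector-optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen Thach's zero-gap theorem for a co-operative economy, allowing concave homogeneous production functions on a closed bounded convex feasible set with free disposal. Suppose that there are finitely many companies, that a feasible primal-dual pair misses the duality equation by $\varepsilon$, and that $a,b\ge0$ satisfy $ab\ge\varepsilon$. Then some Pareto efficient pair solves the equation exactly while every company keeps at least $1/(1+a)$ of its primal production and $1/(1+b)$ of its dual production. The bound is optimal already for two companies. With $ab>\varepsilon$ it extends to a $\sigma$-finite measure space of companies, provided that the primal or the dual value set is order continuous. If neither is, it fails after an arbitrarily small change of the value sets. We also characterize efficiency and weak efficiency, without order continuity, by an asymptotic form of the equation.

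*2020 Mathematics Subject Classification:* 90C29, 49N15, 46E30.

*Key words:* vector-optimization, efficiency, duality equation, order continuity.

## 1. Introduction

In [19] Thach attached to a problem of maximizing $m$ linear production functions $f_i(x^i)$ a dual problem of maximizing $m$ Leontief functions $f_i^*(u^i)$. His main theorem says that a solution of either problem is weakly efficient exactly when it has a feasible partner satisfying the duality equation $\sum_i f_i(x^i)f_i^*(u^i)=1$. A positive partner is sufficient for efficiency. The scheme was later developed for polyhedral concave homogeneous criteria [21], for cost minimization [20], and for further nonconvex problems [22]. In a theorem of this type one solution is given and there is no control over its partner, which may assign zero production to most companies.

Here we solve the duality equation under lower bounds on both solutions, for every company at once. Let $s$ and $t$ be the required primal and dual productions, and let $p$ and $q$ be the gauges of the sets of attainable primal and dual productions. For finitely many companies we show that attainable $s$ and $t$ are dominated by a solution of the equation whenever
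$$p(s)+q(t)\le 1+\langle s,t\rangle .$$
Any slack in this inequality can be divided arbitrarily among the companies, and the condition is optimal. Consequently an approximate solution with gap $\varepsilon$ can be made exact and efficient while no production, primal or dual, drops by a factor greater than $1+\sqrt\varepsilon$. For infinitely many companies the same conclusions hold under strict inequalities, provided that $s$ or $t$ is order continuous. We determine exactly when the theorem holds throughout a neighbourhood of a given value set.

Several earlier results are close to ours. The theorem of Arrow, Barankin and Blackwell [2] approximates an efficient point by points having positive partners, and Kardaras [11] proved a version for random variables. These are one-sided density statements. The theorems of Brøndsted and Rockafellar [5] and Bollobás [3], including the lattice version in [1], correct both members of a pair. They do so in norm, which does not prevent a company from losing its whole production. Pairs with prescribed coordinatewise products occur in the work of Lozanovskii [12] and, in finite dimensions, McLinden [13]. We borrow the logarithmic objective familiar from [13] and from Nash bargaining [14]. To our knowledge, the two-sided bound, its optimality and the description of its range of validity are new.

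The article has six sections. Sec. 2 lists the known tools, and Sec. 3 sets up the two problems. Sec. 4 contains the main theorem and the efficiency conditions. Sec. 5 shows that the hypotheses are sharp, and Sec. 6 concludes.

## 2. Preliminaries

A *production function* is a concave, positively homogeneous, upper semicontinuous function $f:R^n_+\to R_+$ that is not identically zero. It is superadditive, hence nondecreasing, and it is positive at positive vectors. Its conjugate in the sense of [18, 19] is
$$f^*(\zeta)=\inf\{\zeta^T\xi/f(\xi):\ \xi\ge0,\ f(\xi)>0\},\qquad \zeta\in R^n_+. \tag{1}$$
A closed superlinear function is the infimum of its linear majorants [15, Sec. 13], and the linear majorants of $f$ are the vectors $\zeta\ge0$ with $f^*(\zeta)\ge1$. Hence $f^*$ is a production function, $f^{**}=f$, and
$$f(\xi)f^*(\zeta)\le\zeta^T\xi. \tag{2}$$
Approximating $\xi$ from above shows that the infimum in (1) may be restricted to positive rational vectors.

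Let $(\Omega,\mu)$ be a nonzero $\sigma$-finite measure space. By "finite $\Omega$" we mean a finite set with counting measure. Fix a function $\pi>0$ with integral $1$ and put $dP=\pi\,d\mu$. Let $L^0_+(\Omega)$ be the set of finite nonnegative measurable functions. All relations between functions, including strict inequalities, hold almost everywhere (a.e.). "Closed" and "bounded" mean closed and bounded in $P$-probability. We write $\langle y,v\rangle=\int yv\,d\mu$.

A *corner* is a closed bounded convex set $Y\subset L^0_+(\Omega)$ that contains a positive function and has free disposal: $0\le z\le y\in Y$ implies $z\in Y$. For finite $\Omega$ these are the feasible sets of [19]. The *conjugate* of $Y$ is
$$V=\{v\in L^0_+(\Omega):\ \langle y,v\rangle\le1\ \ \forall y\in Y\}.$$
Put
$$p(y)=\sup_{v\in V}\langle y,v\rangle,\qquad q(v)=\sup_{y\in Y}\langle y,v\rangle. \tag{3}$$
We use four known results.

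**(A)** (Bipolar theorem [4].) The conjugate $V$ of a corner $Y$ is a corner, and $Y$ is the conjugate of $V$. Thus $Y=\{p\le1\}$, $V=\{q\le1\}$, and $\langle y,v\rangle\le p(y)q(v)$ whenever both factors are finite.

**(B)** (Convex compactness [7, Lemma A1.1], [23].) Let $C\subset L^0_+$ be closed, bounded and convex. For any sequence $(z_k)$ in $C$ there are $\tilde z_k\in\operatorname{conv}\{z_k,z_{k+1},\dots\}$ converging a.e. to an element of $C$. Any family of closed convex subsets of $C$ with the finite intersection property has a common point.

**(C)** (Lozanovskii's factorization [12, 9].) Every integrable $r\ge0$ can be written as $r=eg$ with $e,g\ge0$, $p(e)<\infty$ and $q(g)<\infty$.

**(D)** (Brøndsted and Rockafellar [5].) Let $E$ be a Banach space. Let $\Phi:E\to[-\infty,\infty)$ be concave, upper semicontinuous and bounded above, with a nonempty bounded effective domain. Then the functionals $\ell\in E^*$ for which $\Phi+\ell$ attains its maximum are norm dense in $E^*$.

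An element $y\in Y$ is *order continuous* if $p(y1_{A_k})\to0$ whenever the measurable sets $A_k$ decrease to a null set. The corner $Y$ is order continuous if all its elements are. For $V$ we use $q$ instead of $p$. For finite $\Omega$ every corner is order continuous. If $Y$ is the positive part of the unit ball of a Lebesgue space with exponent in $[1,\infty]$, then at least one of $Y$ and $V$ is order continuous.

## 3. The primal and dual problems

The points of $\Omega$ are the companies. Company $\omega$ has $n(\omega)\ge1$ activities and a production function $f_\omega$ on $R_+^{n(\omega)}$. We assume that $n(\cdot)$ is measurable and that, for each $n$ and $\xi\in R^n_+$, the function $\omega\mapsto f_\omega(\xi)$ is measurable on $\{n(\omega)=n\}$.

Give $T=\{(\omega,j):1\le j\le n(\omega)\}$ the product of $\mu$ and counting measure. A strategy $x\in L^0_+(T)$ assigns an activity vector $x(\omega)$ to each company. Let $X\subset L^0_+(T)$ be a corner and $U$ its conjugate, and put
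$$F(x)(\omega)=f_\omega(x(\omega)),\qquad F^*(u)(\omega)=f^*_\omega(u(\omega)).$$
These functions are measurable, by the rational form of (1) applied first to $f_\omega$ and then to $f_\omega^*$. The primal and dual problems are
$$F(x)\to\max,\quad\text{s.t. } x\in X, \tag{4}$$
$$F^*(u)\to\max,\quad\text{s.t. } u\in U. \tag{5}$$
A strategy $x\in X$ is *efficient* if $x'\in X$ and $F(x')\ge F(x)$ imply $F(x')=F(x)$. It is *weakly efficient* if no $x'\in X$ has $F(x')>F(x)$. We use the same terms for dual strategies and for the values themselves. The problems of [19] are the case of finite $\Omega$ and linear $f_\omega$ with positive coefficients.

From now on $Y=F(X)$ and $V=F^*(U)$ denote the *value sets*. The next lemma shows that this agrees with the notation of Sec. 2.

**Lemma 3.1.** *The sets $Y$ and $V$ are corners, and each is the conjugate of the other.*

*Proof.* Multiplying $x(\omega)$ by a measurable scalar in $[0,1]$ shows that $Y$ has free disposal. Concavity then gives convexity. Also $F(x)>0$ when $x>0$. If $F(x_k)\to y$ a.e. with $x_k\in X$, take convex combinations $\tilde x_k\to x\in X$ as in (B). Then $F(x)\ge\limsup F(\tilde x_k)\ge y$, so $Y$ is closed. The same arguments apply to $V$. By (2),
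$$\langle F(x),F^*(u)\rangle\le\langle x,u\rangle\le1\qquad\forall x\in X,\ u\in U. \tag{6}$$
Since each of $Y,V$ contains a positive function, (6) shows that both are bounded. So both are corners.

By (A), it remains to show that any $v$ in the conjugate of $Y$ belongs to $V$. The set $D=\{u\in L^0_+(T):F^*(u)\ge v\}$ is closed and convex, and it suffices to prove $D\cap U\neq\emptyset$.

Let $x\in X$ and $\delta>0$. Enumerate the positive rational vectors in each dimension. For each $\omega$ take the first such $\zeta$ for which $u(\omega)=v(\omega)\zeta/f_\omega^*(\zeta)$ satisfies
$$u(\omega)^Tx(\omega)\le v(\omega)F(x)(\omega)+\delta\pi(\omega).$$
It exists because $f_\omega^{**}=f_\omega$. This defines $u\in D$ with $\langle x,u\rangle\le1+\delta$.

Now let $x_1,\dots,x_k\in X$ and consider the convex, upward closed set
$$K=\{\sigma\in R^k_+:\ \exists u\in D \text{ with } \langle x_i,u\rangle\le\sigma_i\text{ for all } i\}.$$
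For a positive probability vector $\lambda$, the preceding paragraph applied to $\sum\lambda_ix_i$ gives $K\ne\emptyset$ and $\inf_K\lambda^T\sigma\le1$. If $(1,\dots,1)$ were outside the closure of $K$, separation would give a probability vector $\lambda$ with $\inf_K\lambda^T\sigma>1$. Since $K\subset R^k_+$, this inequality would survive mixing $\lambda$ with a small amount of the uniform vector, a contradiction.

Fix a positive $x_0\in X$. We have shown that the sets
$$\{u\in D:\ \langle x_0,u\rangle\le2,\ \langle x,u\rangle\le1+\delta\},\qquad x\in X,\ \delta>0,$$
have the finite intersection property. They are convex, closed by Fatou's lemma, and contained in the closed bounded convex set $\{u:\langle x_0,u\rangle\le2\}$. By (B) they have a common point, which lies in $D\cap U$. ■

## 4. Duality equation with lower bounds and efficiency conditions

For $x\in X$ and $u\in U$ define the gap $G(x,u)=1-\langle F(x),F^*(u)\rangle$. It is nonnegative by (6). The *duality equation* is
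$$\int_\Omega f_\omega(x(\omega))\,f^*_\omega(u(\omega))\,d\mu=1. \tag{7}$$
We call $(y,v)\in Y\times V$ an *exact pair* if $\langle y,v\rangle=1$. The exact pairs are thus the values of the feasible solutions of (7). The sufficient conditions of [19] carry over unchanged.

**Lemma 4.1.** *If $(y,v)$ is an exact pair, then $y$ and $v$ are weakly efficient. Moreover, $y$ is efficient if $v>0$, and $v$ is efficient if $y>0$.*

*Proof.* If $z\in Y$ and $z\ge y$, then $\langle z-y,v\rangle\le0$. Hence $z=y$ on $\{v>0\}$, a set of positive measure. The argument for $v$ is symmetric. ■

The next lemma constructs supporting weights of a prescribed form.

**Lemma 4.2.** *Let $s\in Y$ be order continuous with $p(s)<1$. Let $t\ge0$ satisfy $q(t)<\infty$, let $r>0$ be integrable, and let $\delta>0$. Then there are $t'\ge t$ with $q(t'-t)\le\delta$ and $y\in Y$ with $y>s$ such that*
$$w=t'+\frac r{y-s}\qquad\text{satisfies}\qquad q(w)=\langle y,w\rangle<\infty .$$

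*Proof.* Write $r=eg$ as in (C), with the factors scaled so that $s+e\in Y$. Put $\rho=t+g>0$ and $E=L^1(\rho\,d\mu)$. Since $q(\rho)<\infty$, the set $Y$ is closed, bounded and convex in $E$. Define
$$\Phi(z)=\int r\log\frac{z-s}{e}\,d\mu\qquad\text{for } z\in Y,\ z\ge s,$$
and $\Phi=-\infty$ elsewhere. The integrand is at most $gz$, so $\Phi$ is well defined and $\Phi\le q(g)$. It is concave, and $\Phi(s+e)=0$. It is also upper semicontinuous. Indeed, $z\mapsto\langle z,g\rangle$ is continuous on $E$, and Fatou's lemma applies along a.e. convergent subsequences to the nonnegative functions $gz-r\log((z-s)/e)$.

The dual of $E$ consists of the functionals $\langle\cdot,h\rho\rangle$ with $h\in L^\infty$. Put $\kappa=\delta/(2q(\rho))$. By (D) there is $t'$ with $|t'-t-\kappa\rho|\le\kappa\rho$ such that $\Phi+\langle\cdot,t'\rangle$ attains its maximum at some $y$. Then $t'\ge t$ and $q(t'-t)\le\delta$. Since $\Phi(y)$ is finite, $y\in Y$ and $y>s$.

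Call $z\in Y$ *admissible* if $y+\tau_0(z-y)\ge s$ for some $\tau_0\in(0,1]$. For such $z$ put $d=(z-y)/(y-s)$, so that $d\ge-1/\tau_0$. Optimality gives
$$\langle z-y,t'\rangle+\int r\,\frac{\log(1+\tau d)}{\tau}\,d\mu\le0\qquad(0<\tau\le\tau_0/2).$$
The integrand is at least $-(2\log2/\tau_0)r$ and increases to $rd$ as $\tau\downarrow0$. By monotone convergence,
$$(z-y)w\ \text{ is integrable and }\ \int(z-y)w\,d\mu\le0. \tag{8}$$

The function $(y-s)w=(y-s)t'+r$ is integrable. Since $p(s)<1$, the function $\lambda s$ is admissible for some $\lambda>1$, so $(\lambda s-y)w$ is integrable too. Adding the two shows that $sw$, and hence $yw$, is integrable.

Finally, let $z\in Y$ be arbitrary. The sets $A_k=\{k(y-s)<s\}$ decrease to a null set, so $\sigma_k=p(s1_{A_k})\to0$. Put
$$z_k=\frac{z+2s1_{A_k}}{1+2\sigma_k}\in Y.$$
If $\sigma_k\le1/2$, then $z_k\ge s$ on $A_k$. Outside $A_k$ we have $\frac{k}{k+1}y\ge s$. Thus $z_k$ is admissible with $\tau_0=1/(k+1)$, and (8) gives
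$$\langle z,w\rangle\le(1+2\sigma_k)\langle y,w\rangle .$$
Letting $k\to\infty$ proves that $q(w)=\langle y,w\rangle$. ■

We can now prove the main theorem.

**Theorem 4.3.** *Let $s\in Y$ and $t\in V$, with at least one of them order continuous. Let $r\in L^0_+(\Omega)$ satisfy*
$$p(s)+q(t)+\int r\,d\mu<1+\langle s,t\rangle. \tag{9}$$
*Then there are efficient strategies $x\in X$ and $u\in U$ that satisfy the duality equation (7) and*
$$F(x)\ge s,\qquad F^*(u)\ge t,\qquad (F(x)-s)(F^*(u)-t)\ge r. \tag{10}$$
*They can be chosen so that the first two inequalities in (10) are strict.*

*If $\Omega$ is finite, efficient strategies satisfying (7) and (10) also exist when (9) holds with equality.*

*Proof.* By Lemma 3.1 we may work with $Y$ and $V$, and by symmetry we may assume that $s$ is order continuous. Since $\langle s,t\rangle\le q(t)$, condition (9) gives $p(s)<1$. Adding a small multiple of $\pi$ to $r$, we may assume that $r>0$ and that, for some $\delta>0$,
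$$q(t)+\delta+\int r\,d\mu-\langle s,t\rangle\le1-p(s). \tag{11}$$
Take $t',y,w$ from Lemma 4.2 and put $M=q(w)=\langle y,w\rangle\in(0,\infty)$. Integrating $r=(y-s)(w-t')$ gives
$$
\begin{aligned}
\int r\,d\mu&=M-\langle s,w\rangle-\langle y,t'\rangle+\langle s,t'\rangle\\
&\ge M(1-p(s))-q(t)-\delta+\langle s,t\rangle .
\end{aligned}
$$
By (11), $M\le1$. Therefore $v=w/M$ forms an exact pair with $y$, and
$$v\ge w\ge t+\frac r{y-s}.$$
So $y>s$, $v>t$ and $(y-s)(v-t)\ge r$. Both $y$ and $v$ are efficient by Lemma 4.1.

Now let $\Omega$ be finite and let (9) hold with equality. For $0<\lambda<1$ the triple $(\lambda s,\lambda t,\lambda r)$ satisfies (9), because the right side exceeds the left by $(1-\lambda)(1-\lambda\langle s,t\rangle)>0$. Letting $\lambda\uparrow1$ and using compactness, we obtain an exact pair satisfying the three inequalities. By compactness again, its members are dominated by efficient points of $Y$ and $V$. These points still satisfy the inequalities, and they form an exact pair by (6). ■

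The theorem turns approximate solutions of the duality equation into exact ones, with a guarantee for each company.

**Corollary 4.4.** *Let $\bar x\in X$ and $\bar u\in U$, with $F(\bar x)$ or $F^*(\bar u)$ order continuous. If $a,b\ge0$ and $ab>G(\bar x,\bar u)$, then there are efficient $x\in X$ and $u\in U$ satisfying (7) and*
$$F(x)\ge\frac{F(\bar x)}{1+a},\qquad F^*(u)\ge\frac{F^*(\bar u)}{1+b}.$$
*For finite $\Omega$ it suffices that $ab\ge G(\bar x,\bar u)$.*

*Proof.* Let $s$ and $t$ be the two right-hand sides. Then $p(s)\le1/(1+a)$ and $q(t)\le1/(1+b)$, so
$$1+\langle s,t\rangle-p(s)-q(t)\ge\frac{ab-G(\bar x,\bar u)}{(1+a)(1+b)}.$$
Apply Theorem 4.3 with $r=0$. ■

Next we keep one strategy fixed. For infinitely many companies an efficient strategy need not have any partner in (7); see Theorem 5.3 and the related example in [10, Sec. 1.3]. Lemma 4.2 nevertheless yields necessary and sufficient conditions. Their form is that of Stein's criterion for admissibility in statistics [16]. In finite dimensions, other exact descriptions of efficiency by welfare weights are given in [6].

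**Theorem 4.5.** *Let $x\in X$.*

(i) *The strategy $x$ is efficient if and only if there are $u_k\in U$ with $F^*(u_k)>0$ such that, for almost every $\omega$,*
$$\frac{G(x,u_k)}{f^*_\omega(u_k(\omega))}\to0. \tag{12}$$

(ii) *It is weakly efficient if and only if there are $u_k\in U$ with $F^*(u_k)>0$ such that (12) holds on a set of positive measure.*

(iii) *If $F(x)$ is order continuous, then $x$ is weakly efficient if and only if (7) holds for some $u\in U$.*

*The same statements hold with the primal and dual problems exchanged.*

*Proof.* Put $y=F(x)$. Call a measurable set $A$ *saturated* if every $z\in Y$ with $z\ge y$ equals $y$ on $A$. Efficiency means that $\Omega$ is saturated.

Weak efficiency means that some set of positive measure is saturated. One direction is clear. For the other, choose $z_k\in Y$ with $z_k\ge y$ such that $P(z_k>y)$ tends to its supremum. Then $z=\sum_{k\ge1}2^{-k}z_k$ belongs to $Y$ and attains this supremum. Averaging $z$ with any other element of $Y$ above $y$ shows that $\{z=y\}$ is saturated. This set has positive measure if $x$ is weakly efficient.

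For (i) and (ii) it is therefore enough to prove the following claim. A set $A$ of positive measure is saturated if and only if there are positive $v_k\in V$ with $\varepsilon_k/v_k\to0$ a.e. on $A$, where $\varepsilon_k=1-\langle y,v_k\rangle$.

Suppose that such $v_k$ exist, and let $y\le z\in Y$. Then $\langle z-y,v_k\rangle\le\varepsilon_k$. If some $\varepsilon_k$ vanishes, then $z=y$. Otherwise $\int(z-y)v_k/\varepsilon_k\,d\mu\le1$, and Fatou's lemma gives $z=y$ on $A$.

Conversely, let $A$ be saturated. Then $p(y)=1$, since otherwise a positive function could be added to $y$ within $Y$. Apply Lemma 4.2 with $Y$ and $V$ exchanged and with the data $(s,t,r,\delta)=(0,y,\pi/k,1/k)$. We obtain a positive $v_k\in V$ and $y_k\ge y$ with $p(y_k-y)\le1/k$ such that $d_k=\pi/(kv_k)$ satisfies
$$1\le p(y+d_k)\le p(y_k+d_k)=\langle y_k+d_k,v_k\rangle\le1-\varepsilon_k+\frac2k .$$
Hence $\varepsilon_k\le2/k$ and $p(y+d_k)\le1+2/k$.

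Suppose that $\int_A\min\{d_k,1\}\,dP\ge c>0$ along a subsequence. By (B), convex combinations of the corresponding functions $1_A\min\{d_k,1\}$ converge a.e. to some $d$ with $\int_Ad\,dP\ge c$. Fatou's lemma gives $p(y+d)\le1$, contradicting saturation. So $d_k\to0$ in probability on $A$. Along a subsequence, $\varepsilon_k/v_k\le2d_k/\pi\to0$ a.e. on $A$. This proves the claim.

In (iii), sufficiency is Lemma 4.1. If $x$ is weakly efficient, then $p(y)=1$. By (B) there are $v_k\in V$ converging a.e. to some $v\in V$ with $\langle y,v_k\rangle\to1$. Fix a positive $g\in V$ and $\delta>0$. The sets $A_k=\bigcup_{j\ge k}\{v_j>v+\delta g\}$ decrease to a null set, and
$$\langle y,v_k\rangle\le\langle y,v\rangle+\delta+p(y1_{A_k}).$$
Letting $k\to\infty$ and then $\delta\to0$ gives $\langle y,v\rangle=1$. The dual statements follow by symmetry. ■

For finitely many companies with linear production functions, Lemma 4.1 and part (iii) reduce to Theorems 4.2–4.4 and Corollary 4.5 of [19].

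## 5. Sharpness of the conditions

Condition (9) involves only the four numbers $p(s)$, $q(t)$, $\langle s,t\rangle$ and $\int r\,d\mu$. For nonzero $s$ and $t$, its non-strict form cannot be replaced by a weaker condition on these numbers.

**Theorem 5.1.** *Let $\alpha,\beta\in(0,1]$, $0\le\gamma\le\alpha\beta$ and $R\ge0$ satisfy $\alpha+\beta+R>1+\gamma$. Then there is an economy with at most two companies and linear production functions, together with $s\in Y$, $t\in V$ and $r\ge0$, such that*
$$p(s)=\alpha,\qquad q(t)=\beta,\qquad\langle s,t\rangle=\gamma,\qquad\sum_ir_i=R,$$
*and no feasible pair satisfies (7) and (10).*

*Proof.* Each company will have one activity and $f_i(\xi)=\xi$, so that $X=Y$. Put
$$a=\frac1\alpha-1,\qquad b=\frac1\beta-1,\qquad\varepsilon=1-\frac{\gamma}{\alpha\beta},$$
$$\Delta=1+\gamma-\alpha-\beta=\alpha\beta(ab-\varepsilon).$$
Then $\Delta<R$. If $\varepsilon=0$, take $Y=V=[0,1]$ and $(s,t,r)=(\alpha,\beta,R)$. The only exact pair is $(1,1)$, and $(1-s)(1-t)=\Delta<r$.

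Let $\varepsilon>0$. Choose $a',b'>0$ with $a'b'=\varepsilon$, so that $a'>a$ and $b'>b$ if $\Delta<0$, while $a'\le a$ and $b'\le b$ if $\Delta\ge0$. Put
$$y^0=(1,1),\quad y^1=(0,1+a'),\quad v^0=\frac{(a',1)}{1+a'},\quad v^1=\frac{(a'+\varepsilon,\,1-\varepsilon)}{1+a'},$$
$$Y=\{y\ge0:\ \langle y,v^0\rangle\le1,\ \langle y,v^1\rangle\le1\}.$$
The conjugate $V$ consists of the nonnegative vectors lying below a convex combination of $v^0$ and $v^1$. We have
$$\langle y^0,v^0\rangle=\langle y^0,v^1\rangle=\langle y^1,v^0\rangle=1,\qquad\langle y^1,v^1\rangle=1-\varepsilon .$$
Thus $p(y^1)=q(v^1)=1$, and $s=\alpha y^1$, $t=\beta v^1$ have the required parameters.

Every exact pair $(y,v)$ satisfies
$$y_i\le y_i^0\ \text{ and }\ v_i\le v_i^0\quad\text{for some } i\in\{1,2\}. \tag{13}$$
Indeed, $v_2\le v_2^0$ throughout $V$, which settles the case $y_2\le1$. If $y_2>1$, then $y_1<1$ and
$$\langle y,v^1\rangle-\langle y,v^0\rangle=\frac{\varepsilon(y_1-y_2)}{1+a'}<0.$$
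Exactness then forces $v\le v^0$, and (13) holds with $i=1$.

If $\Delta<0$, then
$$s_2=\frac{1+a'}{1+a}>y_2^0,\qquad t_1=\frac{1+b'}{1+b}\,v_1^0>v_1^0 .$$
By (13), no exact pair dominates $(s,t)$, and any $r\ge0$ with sum $R$ will do.

If $\Delta\ge0$, then $s\le y^0$, $t\le v^0$ and $\langle y^0-s,v^0-t\rangle=\Delta$. Take
$$r_i=(y_i^0-s_i)(v_i^0-t_i)+\frac{R-\Delta}2 .$$
Then $r_1+r_2=R$, and (13) excludes (10). ■

The pair $(y^1,v^1)$ in the case $\Delta<0$ also shows that Corollary 4.4 is optimal. For every $\varepsilon\in(0,1]$ and all $a,b\ge0$ with $ab<\varepsilon$, its conclusion fails for some pair with gap $\varepsilon$.

We turn to order continuity. The next lemma is a standard blocking argument of Banach lattice theory.

**Lemma 5.2.** *Suppose that $Y$ is not order continuous, and let $0<\theta<1$. Then there are $s\in Y$, pairwise disjoint sets $B_k$, and $d_k\in V$ vanishing outside $B_k$, such that $\langle s,d_k\rangle=\theta$ for all $k\ge1$.*

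*Proof.* Take $y\in Y$ and sets $A_j$ decreasing to a null set with $c=\lim p(y1_{A_j})>0$. Choose $j_0$ with $\theta p(y1_{A_{j_0}})<c$, and put $s=y1_{A_{j_0}}/p(y1_{A_{j_0}})$. Then $p(s1_{A_j})>\theta$ for all $j\ge j_0$.

Given $j_{k-1}$, choose $d\in V$ with $\langle s1_{A_{j_{k-1}}},d\rangle>\theta$. For large $j_k>j_{k-1}$ the set $B_k=A_{j_{k-1}}\setminus A_{j_k}$ satisfies $\langle s1_{B_k},d\rangle>\theta$. Obtain $d_k$ by scaling $d1_{B_k}$ down. ■

For $\eta>0$, let $\mathcal N_\eta$ be the family of corners $Y'$ with $Y'\subset Y\subset(1+2\eta)Y'$, and write $V'$ for the conjugate of $Y'$. Each such $Y'$ is the value set of an economy with the same production functions. One may take as feasible all $x$ for which the function $\omega\mapsto f_\omega(1,\dots,1)\max_jx_j(\omega)$ belongs to $Y'$. If the $f_\omega$ are linear, one may instead take $\{x\in X:F(x)\in Y'\}$, which is itself within the factor $1+2\eta$ of $X$.

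**Theorem 5.3.** *Let $\eta>0$.*

(i) *If $Y$ is not order continuous, then some $Y'\in\mathcal N_\eta$ has an efficient point that belongs to no exact pair.*

(ii) *If neither $Y$ nor $V$ is order continuous, then there are $Y'\in\mathcal N_\eta$ and $\bar v\in V'$ with the following property. For each $\varepsilon>0$ there is $\bar y\in Y'$ with $1-\langle\bar y,\bar v\rangle<\varepsilon$ such that, for every $a\ge0$, no exact pair $(y,v)\in Y'\times V'$ satisfies*
$$y\ge\frac{\bar y}{1+a},\qquad v\ge\frac{\bar v}{1+\eta/2}.$$

*Proof.* In both parts we put $p'=p+\eta h$ and $Y'=\{p'\le1\}$, where $h$ is a supremum of pairings with elements of $2V$. Then $p\le p'\le(1+2\eta)p$, and $Y'$ is closed by Fatou's lemma. So $Y'\in\mathcal N_\eta$. By (A) and homogeneity, $p'$ is the function attached to $Y'$ by (3). Let $q'$ be the function attached to $V'$.

(i) Take $s,B_k,d_k$ from Lemma 5.2 with $\theta=1/2$, and take a positive $g\in V$. Put
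$$h(z)=\langle z,g\rangle+\sup_k\Big(1-\frac1k\Big)\langle z,d_k\rangle,\qquad y=\frac s{p'(s)}.$$
Since $g>0$ and $p'(y)=1$, the point $y$ is efficient in $Y'$. The number $c=\langle y,d_k\rangle>0$ does not depend on $k$, so the supremum in $h(y)$ equals $c$.

Let $D_n=\bigcup_{k\ge n}B_k$ and $z_n=y-\frac1ny1_{D_n}$. The supremum in $h(z_n)$ is at most $(1-1/n)c$, so $p'(z_n)\le1-\eta c/n$. If $(y,v)$ were exact, then
$$1-\frac1n\langle y1_{D_n},v\rangle=\langle z_n,v\rangle\le1-\frac{\eta c}n .$$
Thus $\langle y1_{D_n},v\rangle\ge\eta c$ for all $n$, contrary to dominated convergence.

(ii) Choose $\theta<1$ with $(1+\eta)\theta>1+\eta/2$. Take $s,B_k,d_k$ from Lemma 5.2. The same lemma applied to $V$ gives $t\in V$, pairwise disjoint sets $C_n$, and $c_n\in Y$ vanishing outside $C_n$, with $\langle c_n,t\rangle=\theta$.

By dominated convergence there are $n_1<n_2<\cdots$ such that $H_k=\bigcup_{n\ge n_{k+1}}C_n$ satisfies $\langle s,d_k1_{H_k}\rangle\le\theta/2$. Replace $d_k$ by $d_k1_{\Omega\setminus H_k}$, keep only the pairs $(C_{n_k},c_{n_k})$, and renumber them. Set $t$ equal to zero outside the retained sets. We then have
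$$\langle s,d_k\rangle\ge\theta/2,\qquad\langle c_n,t\rangle=\theta,\qquad\langle c_n,d_k\rangle=0\ \text{ for } n>k. \tag{14}$$
Put $t_k=t1_{C_1\cup\dots\cup C_k}$, so that $t_k\uparrow t$, and define
$$h(z)=\sup_k\langle z,d_k+t_k\rangle .$$
Both $p(z)$ and $h(z)$ are at least $\langle z,t\rangle$, so $(1+\eta)t\in V'$. Hence $\bar v=t/q'(t)$ satisfies $q'(\bar v)=1$ and $\bar v\ge(1+\eta)t$.

We claim that every exact pair $(y,v)\in Y'\times V'$ with $y\ge\alpha s$ for some $\alpha>0$ satisfies
$$\limsup_n\langle c_n,v\rangle\le1. \tag{15}$$
Put $\gamma=\alpha\theta/4$. Letting $k\to\infty$ in the definition of $h$ and using (14), we get $h(y)\ge\langle y,t\rangle+2\gamma$. With $D_n=\bigcup_{k\ge n}B_k$, define
$$z_n=y1_{\Omega\setminus D_n}+\gamma c_n .$$
For $k<n$ we have $\langle c_n,d_k+t_k\rangle=0$, so $\langle z_n,d_k+t_k\rangle\le h(y)$. For $k\ge n$ the function $d_k$ vanishes outside $D_n$, so
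$$\langle z_n,d_k+t_k\rangle\le\langle y,t\rangle+2\gamma\le h(y).$$
Thus $h(z_n)\le h(y)$. Also $p(z_n)\le p(y)+\gamma$. Therefore
$$\langle y1_{\Omega\setminus D_n},v\rangle+\gamma\langle c_n,v\rangle\le p'(z_n)\le1+\gamma .$$
The first term tends to $1$, which proves (15).

On the other hand, $v\ge\bar v/(1+\eta/2)$ implies
$$\langle c_n,v\rangle\ge\frac{(1+\eta)\theta}{1+\eta/2}>1\qquad\text{for all } n .$$
So it remains to find $\bar y\in Y'$ with gap below $\varepsilon$ that dominates a positive multiple of $s$. Let $0<\delta<\min\{1,\varepsilon/2\}$, choose $y_0\in Y'$ with $\langle y_0,\bar v\rangle>1-\delta$, and put
$$\bar y=(1-\delta)y_0+\frac{\delta s}{1+2\eta}\in Y'.$$
Then $1-\langle\bar y,\bar v\rangle<2\delta<\varepsilon$. ■

Part (i) also shows that (9) must be strict for infinite $\Omega$ in general: take for $s$ the efficient point found there, and take $t=r=0$.

Order continuity of a corner, or of its conjugate, is unchanged when $Y$ is replaced by a member of $\mathcal N_\eta$. Theorems 4.3, 4.5 and 5.3 therefore combine as follows.

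**Corollary 5.4.** *Let $\eta>0$.*

(i) *Every weakly efficient point of every $Y'\in\mathcal N_\eta$ belongs to an exact pair if and only if $Y$ is order continuous.*

(ii) *The conclusion of Theorem 4.3 holds in every economy with value set $Y'\in\mathcal N_\eta$, for all $s\in Y'$, $t\in V'$ and $r\ge0$ satisfying (9) in that economy, if and only if $Y$ or $V$ is order continuous.*

An alternative of the same kind as in (ii) is known for a different question, the weak closedness of order closed convex sets in Orlicz spaces [8] and in certain Banach lattices [17].

## 6. Conclusions

The theorem of [19] finds a partner for one given solution. Theorem 4.3 controls both solutions company by company, with a bound that is optimal and does not depend on the number of companies or activities.

For infinitely many companies the two statements have different ranges of validity. The existence of partners for all primal and dual weakly efficient solutions, stably under small changes of the value sets, requires both value sets to be order continuous. The two-sided theorem, with strict inequality, is stable exactly when at least one of them is. These are statements about neighbourhoods of a value set, and we do not classify the individual economies in which the conclusions hold. The asymptotic conditions (i) and (ii) of Theorem 4.5 apply to every economy of Sec. 3.
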